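# A Short Proof for Task-agnostic Exploration, and a Necessary Correction to UCBZero

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhang, Ma and Singla (2020) states that UCBZero, after $\tilde O(\log(N)H^5SA/\epsilon^2)$ episodes of exploration without rewards, returns $\epsilon$-optimal policies for $N$ tasks. We give a short, self-contained proof of this bound after changing the line of the algorithm that selects the output. The proof consists of one concentration bound, one backward induction and one telescoping sum. The hypotheses, the exploration, the Q-learning updates and the logarithmic factor are unchanged, and the output is now a single deterministic policy. A change is necessary, because we show that the theorem as printed is false. The original output, a uniform mixture of greedy policies, has horizon dependence $H^7$, and we prove this from both sides.

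## 1 Introduction

In task-agnostic reinforcement learning (RL), an agent explores without seeing rewards. Its trajectories are later labelled with sampled rewards for $N$ tasks, and it must solve all of them. Zhang, Ma and Singla [1] introduced this problem together with UCBZero. That algorithm explores by optimistic Q-learning with zero reward, which produces a table $\overline Q$. It then replays the data for each task, which produces an optimistic table $Q$.

Their analysis compares the errors of the two tables and imports the optimism lemma and the regret theorem of Jin et al. [2]. The comparison involves the values of a changing sequence of greedy policies that are never executed. This raises a question: *can the bound be read directly from the two tables?*

It can. The table $Q$ is an upper confidence bound, and the difference $Q-\overline Q$ is a lower confidence bound. If each state keeps the action with the best lower bound seen during the replay, the resulting policy attains all of these lower bounds at once. Its suboptimality is therefore at most the exploration value of the initial state, which is small for a deterministic reason.

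**Our contributions:**

1. We prove the bound of [1, Theorem 1] for this policy, using no outside result except the Azuma–Hoeffding inequality. The whole proof is in Section 4.1.
2. We do not prove that theorem for the output rule printed in [1]. We disprove it, for every bonus constant and at $\epsilon=1/10$ (Theorem 5).
3. We prove the bound that the printed rule does satisfy, which has $H^7$ in place of $H^5$ (Theorem 4).

The first result does not depend on the other two.

| Output of UCBZero | Episodes | Status |
|---|---|---|
| Best lower bound seen | $O(H^5SAL/\epsilon^2)$ | Proved (Theorem 1) |
| Mixture of greedy policies | $O(H^5SAL/\epsilon^2)$ | Claimed in [1], false (Theorem 5) |
| Mixture of greedy policies | $O(H^7SAL/\epsilon^2)$ | Proved, tight in $H$ (Theorems 4 and 5) |

*Table 1: Summary of results, with $L=\log N+\log(SAHK/p)$.*

## 2 Related Work

**Optimistic Q-learning.** The learning rate, the optimism argument and the recursion with factor $1+1/H$ are due to Jin et al. [2]. Our telescoping identity is another form of their Lemma 4.1(c). The idea of controlling every task by one zero-reward table with a doubled bonus is due to [1].

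**From values to policies.** Acting greedily on an accurate value function can lose a factor of the horizon [3]. Sidford et al. [4] avoid this loss by changing an action only when a lower bound improves. Shi et al. [5] use the same rule in pessimistic Q-learning for offline RL. Our output rule is theirs, applied to $Q-\overline Q$, and [5] is the closest work in technique. Bracketing a policy's value between two estimates also underlies policy certificates [6] and the certified policies of Bai, Jin and Yu [7].

**Later work on many tasks.** Other algorithms achieve better dependence on $H$. The model-based VI-Zero [8] achieves $H^4$. Li et al. [9] and Ridel and Cohen [10] achieve $H^3$ up to lower-order terms. Chen and Zhang [11] remove those terms when the rewards are known during exploration. We know of no other proof for UCBZero and of no earlier counterexample.

## 3 Preliminaries

We consider an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$, transitions $P_h$ and a fixed initial state $s_1$. Each of $N$ fixed tasks has random rewards in $[0,1]$ with unknown means $r_h(s,a)$. We suppress the task index and write $P_hV(s,a)=\mathbb E_{s'\sim P_h(\cdot|s,a)}V(s')$. For a deterministic policy $\pi$, the Bellman equations are

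$$Q^\pi_h=r_h+P_hV^\pi_{h+1},\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)),$$
$$Q^*_h=r_h+P_hV^*_{h+1},\qquad V^*_h(s)=\max_aQ^*_h(s,a).$$

All value functions and their estimates vanish at step $H+1$. A policy is $\epsilon$-optimal if $V_1^*(s_1)-V_1^\pi(s_1)\le\epsilon$.

**Task-agnostic RL.** The agent collects $K$ trajectories $(s_h^k,a_h^k)$ without rewards. For each task it then receives one sampled reward $r_h^k$ for each collected transition, and it outputs a policy.

**Azuma–Hoeffding.** If martingale differences $X_i$ lie, conditionally on the past, in intervals of fixed lengths $d_i$, then $\Pr(|\sum_iX_i|>\lambda)\le2\exp(-2\lambda^2/\sum_id_i^2)$.

## 4 UCBZero with a Corrected Output

> **Algorithm 1: UCBZero**
>
> **Parameters:** $L=\log N+\log(SAHK/p)$, $\;b_t=c\sqrt{H^3L/t}$, $\;\alpha_t=\frac{H+1}{H+t}$.
>
> All entries of $\overline Q$ and $Q$ start at $H$. At all times $V_h(s)=\min(H,\max_aQ_h(s,a))$, and likewise for $\overline V$. Below, $t$ counts the visits to $(h,s_h^k,a_h^k)$ up to and including episode $k$.
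>
> **Exploration.** For $k=1,\dots,K$ and $h=1,\dots,H$, play $a_h^k\in\arg\max_a\overline Q_h(s_h^k,a)$ and set
> $$\overline Q_h(s_h^k,a_h^k)\leftarrow(1-\alpha_t)\overline Q_h(s_h^k,a_h^k)+\alpha_t\big[\overline V_{h+1}(s_{h+1}^k)+2b_t\big].$$
>
> **Policy optimization, for each task.** Replay the data in order, setting
> $$Q_h(s_h^k,a_h^k)\leftarrow(1-\alpha_t)Q_h(s_h^k,a_h^k)+\alpha_t\big[r_h^k+V_{h+1}(s_{h+1}^k)+b_t\big].$$

A superscript $k$ denotes a table at the start of episode $k$. Up to this point the algorithm is exactly that of [1]. There, the output is the uniform mixture $\pi_{\rm mix}$ of the policies $\pi_1,\dots,\pi_K$ that are greedy for $Q^1,\dots,Q^K$. We output instead

$$\hat\pi_h(s)\in\arg\max_a\ \max_{k\in[K]}\ \big(Q_h^k-\overline Q_h^k\big)(s,a).\tag{1}$$

Since $\overline Q$ can be recomputed during the replay, this rule is model-free and needs $O(SAH)$ working memory.

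### 4.1 Upper-bounding the Sample Complexity

**Theorem 1.** *Let $c=8$ and $p\in(0,1)$. With probability at least $1-p$, for all $N$ tasks simultaneously,*
$$V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le100\sqrt{H^5SAL/K}.$$
*In particular, $O(H^5SAL/\epsilon^2)$ episodes suffice for every $\epsilon>0$.*

**Proof.** Suppose that before episode $k$ the entry $(h,s,a)$ was updated in episodes $k_1<\dots<k_t$, with $t\ge1$. Since $\alpha_1=1$, the entry is a weighted average of its update targets $f_1,\dots,f_t$:

$$\langle f_i\rangle=\sum_{i=1}^tw_if_i,\qquad w_i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j),\qquad\sum_{i=1}^tw_i=1.$$

The weights increase, because $w_i/w_{i+1}=i/(H+i)$. Hence $\sum_iw_i^2\le w_t\le2H/t$. Put $\beta_t=\langle b_i\rangle\ge b_t$. Replacing each sample by its conditional mean gives, at $(s,a)$,

$$Q_h^k=r_h+\langle P_hV_{h+1}^{k_i}\rangle+\beta_t+\xi,\qquad \overline Q_h^k=\langle P_h\overline V_{h+1}^{k_i}\rangle+2\beta_t+\bar\xi,\tag{2}$$

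where $\xi$ and $\bar\xi$ are the averaged sampling errors.

Exploration ignores the rewards, so we may regard them as drawn together with the transitions. Then $V_{h+1}^{k_i}$ and $\overline V_{h+1}^{k_i}$ are determined before the $i$-th sample is drawn. For fixed $t$, each of $\xi,\bar\xi$ is therefore a sum of martingale differences with ranges at most $2Hw_i$. (A difference is zero if its visit never occurs.) By Azuma–Hoeffding, each error exceeds $\lambda$ in absolute value with probability at most

$$2\exp\big(-t\lambda^2/(4H^3)\big).\tag{3}$$

Take $\lambda=b_t/2$ and a union bound over the $N+1$ tables and all $(h,s,a,t)$. Except with probability $4NSAHKe^{-4L}\le p$, we always have

$$|\xi|,\ |\bar\xi|\le\beta_t/2.\tag{4}$$

The rest of the proof is deterministic.

**Lemma 2.** *Under (4), for every task and all $h$ and $k\in[K]$,*
$$Q_h^k-\overline Q_h^k\le Q_h^{\hat\pi}\le Q_h^*\le Q_h^k\qquad\text{and}\qquad V_h^k-\overline V_h^k\le V_h^{\hat\pi}\le V_h^*\le V_h^k.$$

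*Proof.* We use backward induction on $h$, for all $k$ at once. The second chain is trivial at step $H+1$. Assume it at step $h+1$.

At an unvisited entry the first chain reads $0\le Q_h^{\hat\pi}\le Q^*_h\le H$. At a visited entry, (2) and (4) give

$$Q_h^k\ge r_h+\langle P_hV_{h+1}^{k_i}\rangle\ge Q_h^*,\qquad Q_h^k-\overline Q_h^k\le r_h+\langle P_h(V_{h+1}^{k_i}-\overline V_{h+1}^{k_i})\rangle\le Q_h^{\hat\pi}.$$

This proves the first chain, and $V_h^k\ge V_h^*$ follows. By (1), for every action $a$,

$$(Q_h^k-\overline Q_h^k)(s,a)\le\max_j\,(Q_h^j-\overline Q_h^j)(s,\hat\pi_h(s))\le V_h^{\hat\pi}(s).$$

So $\max_aQ_h^k(s,a)\le\max_a\overline Q_h^k(s,a)+V_h^{\hat\pi}(s)$. Clipping both maxima at $H$ preserves this inequality, because $V_h^{\hat\pi}\ge0$. ∎

**Lemma 3.** *For every $c>0$, every run and every $m\le K$,*
$$\frac1m\sum_{k=1}^m\overline V_1^k(s_1)\le\frac{eH^2SA}{m}+4ec\sqrt{\frac{H^5SAL}{m}}.$$

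*Proof.* Let $q_0=H,q_1,q_2,\dots\ge0$ be the successive values of one entry of $\overline Q$. Its update $q_t=(1-\alpha_t)q_{t-1}+\alpha_tf_t$ can be written as

$$Hq_{t-1}=(H+t-1)q_{t-1}-(H+t)q_t+(H+1)f_t.$$

This telescopes to $\sum_tq_{t-1}\le H+(1+\frac1H)\sum_tf_t$.

Let $\Sigma_h=\sum_{k\le m}\overline V_h^k(s_h^k)$. Exploration is greedy, so $\overline V_h^k(s_h^k)$ is at most the entry about to be updated. Sum the telescoped inequality over the $SA$ entries at step $h$. Their visit counts total $m$, so by Cauchy–Schwarz their bonuses $b_t$ total at most $2c\sqrt{H^3SALm}$. Therefore

$$\Sigma_h\le SAH+\Big(1+\frac1H\Big)\Big(\Sigma_{h+1}+4c\sqrt{H^3SALm}\Big).$$

Iterate from $\Sigma_{H+1}=0$ and use $(1+1/H)^H\le e$. ∎

By Lemma 2, $V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le\overline V_1^k(s_1)$ for every $k$. Let $\rho=\sqrt{H^5SAL/K}$. If $\rho\le H$, Lemma 3 and $L\ge\log2$ give

$$\frac1K\sum_{k=1}^K\overline V_1^k(s_1)\le\frac{e\rho^2}{H^3L}+32e\rho\le100\rho.\tag{5}$$

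If $\rho>H$, the bound $100\rho$ is trivial. This proves Theorem 1. ∎

### 4.2 Further Insights on the Original Output

Lemma 2 also bounds the loss of each single greedy action. These losses can add up over the horizon.

**Theorem 4.** *Let $c=8$ and $p\in(0,1)$. With probability at least $1-p$, for all tasks,*
$$V_1^*(s_1)-V_1^{\pi_{\rm mix}}(s_1)\le300\sqrt{H^7SAL/K}.$$

*Proof sketch.* At $(h,s)$ the action of $\pi_k$ loses at most $\overline V_h^k(s)$. Under any policy, this quantity has expectation at most $3\overline V_1^k(s_1)$. Now sum over $h$ and apply (5). The full proof is in Appendix A.

## 5 Lower Bound

The extra factor in Theorem 4 cannot be removed.

**Theorem 5.** *There is an absolute constant $H_0$ with the following property. For all $c>0$, $p\in(0,1)$ and $H\ge H_0$, there is a sequence of instances with $A=3$ and $N\to\infty$ such that, whenever*
$$c^2H^4SAL\le K\le10^{-4}c^2H^7SAL,$$
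*the policy $\pi_{\rm mix}$ for the first task fails to be $\frac1{10}$-optimal with probability tending to one. This holds for any tie-breaking rule.*

For any constants $c,C>0$ and $\epsilon=1/10$, the budget $K=\lceil CH^5SAL/\epsilon^2\rceil$ lies in this range once $H$ is large. So no choice of constants makes [1, Theorem 1] true for $\pi_{\rm mix}$.

*Proof sketch.* At a state $x$, the agent can stop and collect $1-h/H$, or it can go on to the next step. Each stopping reward is at first overestimated by between $10/H$ and $20/H$. We arrange that these overestimates shrink one at a time, in increasing order of $h$.

A third action absorbs almost all later exploration at step $h$, starting before the estimate at step $h+1$ shrinks. The entry for going on therefore keeps an outdated high value. At every step the greedy policy then expects to stop at the next one, and it postpones stopping until the reward is gone. The full proof is in Appendix B.

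## 6 Comparison with the Original Argument

Lemma 2 of [1] asserts that $Q_h^k-\overline Q_h^k\le Q_h^{\pi_k}$. Its proof has two gaps:

- The expansion contains $V_{h+1}^{k_i}-V_{h+1}^{\pi_k}$, but the induction hypothesis controls $V_{h+1}^{k_i}-V_{h+1}^{\pi_{k_i}}$.
- The concentration step involves $V_{h+1}^{\pi_k}$, which depends on the samples being averaged.

Appendix B shows that the lemma itself fails. Our Lemma 2 avoids the first gap because a single policy serves all episodes. It avoids the second because no policy appears in (2).

This is also why the proof is short. The argument in [1] needs its comparison lemma, a separate optimism lemma, and the regret theorem of [2] with its further martingale. Here one induction gives both confidence bounds. The regret theorem is replaced by Lemma 3, which involves no probability.

## 7 Conclusions

The two tables of UCBZero bracket the value of the policy (1), and the width of the bracket is bounded by a telescoping sum. This gives the sample complexity stated in [1]. For the original mixture of greedy policies, the correct power of the horizon is seven.

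## Broader Impact

This work is theoretical. Applications that rely on the $H^5$ guarantee of UCBZero can retain it by using the output (1).

# Appendices

## A Proof of the Upper Bound for the Original Output

**Proof of Theorem 4.** Assume (4). Using the same visit times, define a noiseless table by $G_h^k(s,a)=\langle P_hG_{h+1}^{k_i}(s,a)\rangle+\beta_t$, with value $H$ at unvisited entries. Put $G_h^k(s)=\min(H,\max_aG_h^k(s,a))$ and $G^k_{H+1}=0$.

Backward induction gives two facts. First, $G_h^k(s)\le\overline V_h^k(s)\le3G_h^k(s)$, by (2) and (4). Second, $G_h^k(s)$ is nonincreasing in $k$, because running averages of a nonincreasing sequence are nonincreasing.

The second fact implies $G_h^k(s)\ge P_hG_{h+1}^k(s,a)$ for every $a$. Hence, along a fresh trajectory of any policy $\pi$,

$$\mathbb E_\pi\overline V_h^k(s_h)\le3\,\mathbb E_\pi G_h^k(s_h)\le3G_1^k(s_1)\le3\overline V_1^k(s_1).$$

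If $a$ is greedy for $Q_h^k$ at $s$, Lemma 2 gives $V_h^*(s)\le Q_h^k(s,a)\le Q_h^*(s,a)+\overline Q_h^k(s,a)$. The gap $V_h^*(s)-Q_h^*(s,a)$ is also at most $H$, so it is at most $\overline V_h^k(s)$. Therefore

$$V_1^*(s_1)-V_1^{\pi_k}(s_1)=\sum_{h=1}^H\mathbb E_{\pi_k}\big[V_h^*(s_h)-Q_h^*(s_h,a_h)\big]\le3H\,\overline V_1^k(s_1).$$

Average over $k$ and apply (5). ∎

## B Proof of the Lower Bound

Fix $c$, $p$ and a sufficiently large $H$, and let $n\to\infty$. Asymptotic notation may depend on $c,p,H$, and is uniform over states and episodes.

### B.1 The instance

The actions are **stop**, **go** and **idle**. The states are $s_1,u,x,z$ together with disjoint sets of sizes

$$|Y_h|=n^h\ \ (4\le h<H),\qquad|U|=n^{3H},\qquad|W|=n^{9H},\qquad|B|=n^{10H}.$$

Define

$$g_h=1-\frac hH,\qquad\theta_h=\frac{10}H\Big(2-\frac hH\Big),\qquad\omega_h=\frac{\theta_h+\theta_{h+1}}2,$$

so that $10/H\le\theta_{h+1}<\omega_h<\theta_h<20/H$. In the table below, moving to a set means moving to a uniformly random element of it.

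| State | Action | Next state |
|---|---|---|
| $s_1$ | go | $U$ |
| $s_1$ | stop or idle | $B$ |
| in $B$ | any | the same state |
| in $U$ | any | $u$ |
| $u$ | any | $\{u,x,z\}$ |
| $x$, step $4\le h<H$ | go | $x$ |
| $x$, step $4\le h<H$ | stop | $Y_h$ with probability $\theta_h/H$, otherwise $z$ |
| $x$, step $4\le h<H$ | idle | $W$ with probability $\omega_h/H$, otherwise $z$ |
| all other cases | any | $z$ |

The first task pays $g_h$ for stop at $(h,x)$ and nothing elsewhere. There are $N=2^n$ tasks, and the others are arbitrary. For $K$ in the stated range, $K$ is polynomial in $n$, $L=\Theta(n)$ and $b_t=\Theta(\sqrt{n/t})$. Call an episode *inner* if it begins with go.

### B.2 Tools

With probability $1-o(1)$, the following three statements hold. We assume them from now on.

**(E1)** For $\overline Q$ and for the first task, all errors in (2) are $O(\sqrt{\log n/t})=o(b_t)$. This follows from (3) and a union bound.

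**(E2)** The first $n^{H+1}$ draws from $U$ are distinct, and so are the first $n^{4H}$ draws from $W$. This is the birthday bound.

**(E3)** Each binomial count listed below, if its mean is $\mu$, equals $\mu+o(\mu+n)$. This follows from Chernoff's inequality and a union bound over $\tau\le K$.

- Visits to a given state of $U$, or transitions from $u$ to a given state at a given step, in the first $\tau$ inner episodes.
- Episodes entering a given state of $B$, among the first $\tau$ other episodes.
- Visits to a given state of $Y_h$ in the first $\tau$ plays of stop at $(h,x)$.

**Weights.** Among $t$ targets, the first $i$ have total weight

$$\prod_{j=i+1}^t(1-\alpha_j)=\frac{i(i+1)\cdots(i+H)}{t(t+1)\cdots(t+H)}.$$

This tends to $\lambda^{H+1}$ when $t\to\infty$ and $i/t\to\lambda$. Together with $w_i\le2H/t$, this gives

$$\beta_t/b_t\longrightarrow\int_0^1\lambda^{-1/2}\,d(\lambda^{H+1})=\frac{2H+2}{2H+1}\qquad(t\to\infty).\tag{6}$$

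The sequence $\beta_t$ is nonincreasing. A visited entry always satisfies $\overline Q\ge2\beta_t$ and $Q\ge\beta_t$.

The *mean target* of an entry is $P_h\overline V_{h+1}$ for $\overline Q$, and $r_h+P_hV_{h+1}$ for $Q$. We use three facts.

**(F1) Lower bounds.** *If an entry's mean target was at least $\ell$ at all its updates, where $\ell\le H$, then the entry is at least $\ell$.*

This follows from (2) and (E1).

**(F2) Near monotonicity.** *For $j\le k$ we have $\overline V_h^k\le\overline V_h^j+o(1)$. Moreover, suppose an entry of $\overline Q^j_h$ is below $H$, and that it has $t$ updates before episode $j$ and $t'$ before episode $k$. Then $t=\Omega(n)$ and, at this entry,*

$$\overline Q_h^k-2\beta_{t'}\le\overline Q_h^j-2\beta_t+o(1).\tag{7}$$

We use backward induction on $h$. An entry below $H$ has $t\ge1$ and $2b_t<H$. So $t=\Omega(n)$, and its errors at both times are $o(1)$. By the induction hypothesis, each later mean target is at most each earlier one plus $o(1)$. Their running average therefore increases by at most $o(1)$, which is (7). If $\overline V_h^j(s)<H$, apply (7) to all three actions. Otherwise the first claim is trivial.

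For the third fact, say that a quantity *drops to $\ell$ within $m$ updates* if, for every fixed $\eta>0$, there is a constant $C_\eta$ such that for large $n$ the quantity is at most $\ell+\eta$ whenever at least $C_\eta m$ updates have occurred. We use the same wording for visits and for inner episodes.

**(F3) Upper bounds.** *Let $m\ge n$. If the mean target of an entry of $\overline Q$ drops to $\ell$ within $m$ updates of that entry, then so does the entry. If this holds for all three actions at $(h,s)$, then $\overline V_h(s)$ drops to $\ell$ within $m$ visits.*

The first $C_\eta m$ targets have weight at most $2HC_\eta m/t$. The bonus and error in (2) are $O(\sqrt{n/t})$. Both are small once $t\ge C'm$ for a large constant $C'$, which proves the first claim. After more than $3\lceil C'm\rceil$ visits, some action has been chosen with at least $C'm$ earlier updates. Its entry was the largest at that moment, so it bounded $\overline V_h(s)$. Fact (F2) extends the bound to later times.

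### B.3 Proof of Theorem 5

**Step 1: the early values.** Within $n$ inner episodes, at every step where these states are reachable,

$$\overline V_h(z)\text{ drops to }0,\qquad\overline V_h(x)\text{ drops to }\theta_h,\qquad\overline V_h(u)\text{ drops to }20/H.$$

This follows from (F3) by backward induction. These states are updated only in inner episodes. By (E3), each receives $\Omega(\tau)$ visits at each such step in the first $\tau\ge n$ inner episodes. At $x$ the three mean targets are at most $\theta_h+\overline V_{h+1}(z)$, $\omega_h+\overline V_{h+1}(z)$ and $\overline V_{h+1}(x)$.

In particular, $\overline Q_h(x,\mathrm{go})$ drops to $\theta_{h+1}$ within $n$ updates.

**Step 2: the number of inner episodes.** By Step 1 and (F3), the value of each state of $U$ drops to $20/H$ within $n$ visits. By (E3) and (F3), $\overline Q_1(s_1,\mathrm{go})$ then drops to $20/H$ within $n|U|$ updates.

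Since $S=(1+o(1))|B|$, (E3) shows that each state of $B$ is entered at most $c^2H^7L/900$ times. Every bonus there is thus at least $30/H^2$. By backward induction, the other two entries at $s_1$ always exceed $25/H$. Hence there are only $O(n|U|)\le n^{4H}$ inner episodes.

By (E2), every state of $W$ therefore keeps an untried action, and so keeps the value $H$. Fact (F1) gives

$$\overline Q_h^k(x,\mathrm{idle})\ge\omega_h\qquad\text{for all }k\text{ and }4\le h<H.\tag{8}$$

Since $\theta_{h+1}<\omega_h$, Step 1 shows that go is played only $O(n)$ times at $(h,x)$ in the whole run.

We also need a lower bound on the number of inner episodes. As long as at most $n^{H+1}$ have occurred, each has met a fresh state of $U$, so $\overline V_1(s_1)=H$. But Lemma 3 with $m=\lceil K/2\rceil$ bounds the average of $\overline V_1^k(s_1)$ by $4e\sqrt{2H}+o(1)<H$. So more than $n^{H+1}$ inner episodes precede episode $\lceil K/2\rceil$.

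**Step 3: the estimate for stop.** Fix $4\le h<H$ and $y\in Y_h$. All quantities at $y$ refer to step $h+1$. By (6), there is $t_0=\Theta(n)$ with $\beta_t=\frac H2\sqrt{t_0/t}+o(1)$ for $t=\Omega(n)$.

By (E3), $y$ is visited $o(n)$ times in the first $n^2$ inner episodes. After those episodes, $0\le V(z)\le\overline V(z)=o(1)$ at all reachable steps. The comparison holds because $z$ is absorbing and has no reward. Thus an entry at $y$ with $t=\Omega(n)$ updates satisfies

$$\overline Q=H\sqrt{t_0/t}+o(1),\qquad Q=\tfrac H2\sqrt{t_0/t}+o(1).\tag{9}$$

Let $v$ be the number of visits to $y$. We claim that:

- if $v\le t_0/2$, then $V(y)=H$;
- if $v\le2.95\,t_0$, then $\overline V(y)=H$;
- if $v\ge2.6\,t_0$, then $V(y)\le3H/4$.

For the first two claims, some action has $t\le v/3$ updates. Either it is untried, or the bounds $Q\ge\beta_t$ and $\overline Q\ge2\beta_t$ give the claim.

For the third, suppose an action has fewer than $t_0/2$ updates. Its $\overline Q$ entry has then always been at least $H$. By (9), each other action was played at most $(1+o(1))t_0$ times, which contradicts $v\ge2.6\,t_0$. So every action has at least $t_0/2$ updates, and (9) gives $V(y)\le H/\sqrt2+o(1)$.

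Put $m_h=t_0Hn^h/\theta_h=\Theta(n^{h+1})$. By (E3), after $\lambda m_h$ plays of stop at $(h,x)$, every $y\in Y_h$ has $(\lambda+o(1+\lambda))t_0$ visits. If stop has been played $t$ times, we obtain

$$t\le m_h/3\quad\Longrightarrow\quad Q_h(x,\mathrm{stop})\ge g_h+\theta_h,\tag{10}$$
$$t\le2.9\,m_h\quad\Longrightarrow\quad\overline Q_h(x,\mathrm{stop})\ge\theta_h,\tag{11}$$
$$t>2.9\,m_h\quad\Longrightarrow\quad Q_h(x,\mathrm{stop})\le g_h+\tfrac45\theta_h.\tag{12}$$

The first two follow from (F1). For (12), every update with index above $0.9\,t>2.61\,m_h$ has mean target at most $g_h+\frac34\theta_h+o(1)$. The earlier updates add at most $0.9^{H+1}H+o(1)$, which is below $\theta_h/20$ for large $H$. The bonus and the error are $o(1)$.

Finally, (F3) shows that $\overline V(y)$ drops to $0$ within $n$ visits. So the mean target of $\overline Q_h(x,\mathrm{stop})$ drops to $0$ within $n^{h+1}$ updates. Applying (F3) again, $\overline V_h(x)$ drops to $\omega_h$ within $n^{h+1}$ visits.

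**Step 4: the estimate for go stays high.** Fix $4\le h\le H-2$. Let $j$ be the episode just after the $\lceil n^{h+3/2}\rceil$-th inner episode. By Step 2, $j\le\lceil K/2\rceil$.

By Step 3 and (E3), $\overline V_h^j(x)\le\omega_h+o(1)<\theta_h$. By (11), stop has already been played more than $2.9\,m_h$ times, so (12) applies from episode $j$ on.

On the other hand, $n^{h+3/2}=o(m_{h+1})$, so (10) applies at step $h+1$ up to episode $j$. Fact (F1) gives

$$Q_h^j(x,\mathrm{go})\ge g_{h+1}+\theta_{h+1}.\tag{13}$$

Let $t$ be the number of updates of this entry before episode $j$. By (F2) and Step 2, $t=\Theta(n)$. Suppose go is played at $(h,x)$ in an episode $k\ge j$, after $t'$ earlier updates. Then (8) gives

$$\overline Q_h^k(x,\mathrm{go})\ge\omega_h\ge\overline Q_h^j(x,\mathrm{go})-o(1).$$

By (7), $\beta_t-\beta_{t'}=o(1)$. Since $\beta_t=\Theta(1)$, (6) forces $t'=(1+o(1))t$.

The first $t$ targets therefore keep weight $1-o(1)$ for the rest of the run. All targets are nonnegative, so (13) persists up to $o(1)$. Combining this with (12), for every $k\ge j$,

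$$Q_h^k(x,\mathrm{go})-Q_h^k(x,\mathrm{stop})\ge\frac{\theta_h}5-\frac1H-\frac{10}{H^2}-o(1)>0.$$

**Step 5: conclusion.** For $k\ge\lceil K/2\rceil$, the policy $\pi_k$ never stops at $x$ before step $H-1$. Its value is thus at most $1/H$. An optimal policy earns at least $g_4/3$, by reaching $x$ at step 4 and stopping there. Hence

$$V_1^*(s_1)-V_1^{\pi_{\rm mix}}(s_1)\ge\frac12\Big(\frac{1-4/H}3-\frac1H\Big)>\frac1{10}.\qquad∎$$

For the same $k$, the entry $(4,x,\mathrm{go})$ has $Q^k-Q^{\pi_k}\ge1-O(1/H)$ and $\overline Q^k\le20/H$. The instance therefore also refutes [1, Lemma 2].
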